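\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\nm}{\mathrm{nm}}
\newcommand{\Hmin}{H_{\mathrm{min}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Quantum-proof randomness extractors\\ in the approximate Markov model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-source extractors are known to resist quantum side information $C$ when the sources satisfy $I(X:Y|C)=0$. The proof rests on the structure of exact quantum Markov chains, which is not stable, and Arnon-Friedman, Portmann and Scholz asked what happens when the condition holds only approximately. We show that a bound $I(X:Y|C)\le\delta$ suffices, whatever the dimension of $C$. For any $\gamma\in(0,1]$, every two-source extractor with $n$-bit inputs, $m$-bit output and error $\eps$ is quantum-proof with error $\sqrt{2^m(\eps+4\gamma)}$, provided that each source has $O(\delta n/\gamma^3+\log(2/\gamma))$ additional bits of conditional min-entropy. In particular, a constant number of bits can be extracted with any constant error from sources of any constant entropy rate, for a sufficiently small constant $\delta$.

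For specific extractors we remove the dependence on $n$ and $m$ from the cost of $\delta$. This covers two sources of total min-entropy above $n$, and a constant number of sources of min-entropy $n^\alpha$ for any constant $\alpha>0$. The additional error is then $O(\sqrt\delta)$, which is optimal. We also show that approximate recoverability, the usual substitute for small conditional mutual information, is not enough: a constant recovery error lets a classical adversary break every two-source extractor on sources of almost full entropy.
\end{abstract}

\section{Introduction}\label{sec:intro}

A two-source extractor turns two independent strings, each with some min-entropy, into a string that is close to uniform. It needs no seed, which makes it a basic tool when no good randomness is available to begin with, as in device-independent randomness amplification~\cite{KAF20}. In such applications the output has to look uniform to an adversary who holds a quantum system $C$ correlated with the sources.

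Min-entropy alone cannot guarantee this, since $C$ might contain a bit of the output. Arnon-Friedman, Portmann and Scholz~\cite{AFPS16} identified a condition that does. If the sources are independent conditioned on $C$, that is, if $I(X:Y|C)=0$, then every two-source extractor with $m$ output bits and error $\eps$ is quantum-proof, with error $O(\sqrt{2^m\eps})$ and a small loss of entropy. They called this the \emph{Markov model}.

No physical pair of sources can be expected to satisfy an exact equality. For classical $C$ this is harmless. By Pinsker's inequality, a distribution with $I(X:Y|C)\le\delta$ is $\sqrt\delta$-close to a Markov chain with the same conditional min-entropies. For quantum $C$ there is no such argument. The proof in~\cite{AFPS16} uses the decomposition of an exact Markov chain into a direct sum of product states~\cite{HJPW04}, and tripartite states with arbitrarily small conditional mutual information can be far from all exact Markov chains~\cite{ILW08,CSW12}. Bounds that involve the dimension of $C$ do not help, because the adversary chooses $C$. This led to the third open question of~\cite{AFPS16}: \emph{under which notion of an approximate Markov chain do extractors remain secure against quantum side information?} We show that the conditional mutual information itself is such a notion, and that approximate recoverability, in the same range of parameters, is not.

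\subsection{Results and contributions}

We say that two sources and the side information are in the \emph{$\delta$-approximate Markov model} if $I(X:Y|C)\le\delta$. The formal definitions, also for more sources, are in Section~\ref{sec:model}. Our main result applies to every two-source extractor. For $\delta\ge0$, $\gamma\in(0,1]$ and a source length $n$, let
\begin{equation}\label{eq:Delta}
\Delta(n)=\frac{13\,\delta n}{\gamma^3}+2\log\frac1\gamma+5\;.
\end{equation}

\begin{thm}\label{thm:main}
Let $\Ext:\{0,1\}^{n_1}\times\{0,1\}^{n_2}\to\{0,1\}^m$ be a $(k_1,k_2,\eps)$ two-source extractor. Let $\delta\ge0$, $\gamma\in(0,1]$, $i\in\{1,2\}$ and $\Delta=\Delta(n_i)$. Then $\Ext$ is a
\[
\Big(k_1+\Delta,\;k_2+\Delta,\;\sqrt{2^m(\eps+4\gamma)}\Big)
\]
quantum-proof two-source extractor in the $\delta$-approximate Markov model, strong in the $i$'th input.
\end{thm}

Nothing here depends on the dimension of $C$, and $\Ext$ is not assumed to be strong. Taking $\delta=0$ and $\gamma=\eps$ gives back the two-source theorem of~\cite{AFPS16} up to constant factors, without the structure theorem. For $\delta>0$ the theorem converts conditional mutual information into a loss of entropy. If the sources have $\Omega(n)$ bits of min-entropy to spare, and $m$ and the target error are constants, then $\delta$ may be a constant. If $m=O(\log n)$ and $\eps$ is a small enough inverse polynomial, then $\delta$ may be inverse polynomial, and the output can serve as a seed to extract many more bits. Explicit instances are given in Section~\ref{sec:low}. The theorem has two restrictions: it concerns two sources, and it is useful only for $\gamma\ll2^{-m}$.

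The same proof gives a statement about approximate Markov chains themselves. Whether or not the state is close to an exact Markov chain, its classical part is close to one that a classical adversary could have prepared.

\begin{thm}\label{thm:structure}
Let $\rho_{XYC}$ be a state with classical $X\in\{0,1\}^{n_1}$ and $Y\in\{0,1\}^{n_2}$, and with $I(X:Y|C)\le\delta$. Let $\gamma\in(0,1]$, $\Delta=\Delta(\min\{n_1,n_2\})$ and $k_1,k_2\ge0$. If $\Hmin(X|C)\ge k_1+\Delta$ and $\Hmin(Y|C)\ge k_2+\Delta$, then the distribution of $(X,Y)$ is $8\gamma$-close to a convex combination of pairs of independent sources with min-entropies at least $k_1$ and $k_2$.
\end{thm}

For particular extractors we can do better. In the next two theorems $\delta$ costs no entropy, and its contribution to the error depends neither on the length of the sources nor on the length of the output.

\begin{thm}\label{thm:deor}
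For $m\le n$, let $\Ext(x,y)$ be the first $m$ bits of the product $xy$ in $\mathbb F_{2^n}$~\cite{DEOR04}. For all $k_1,k_2$ and $\delta$, this is a $(k_1,k_2,\eps)$ quantum-proof two-source extractor in the $\delta$-approximate Markov model, strong in each input separately, with
\[
\eps=\sqrt\delta+2^{-(k_1+k_2+2-n-m)/2}\;.
\]
\end{thm}

\begin{thm}\label{thm:multi}
For all constants $\alpha\in(0,1)$ and $c>0$ there is a constant $l$ such that, for all large $n$ and all $n^\alpha\le k\le n$, there is an explicit function $\Ext:(\{0,1\}^n)^l\to\{0,1\}^{k-O(\log n)}$ with the following property. For every $\delta$, it is a $(k,\dots,k,\,O(\sqrt\delta)+n^{-c})$ quantum-proof $l$-source extractor in the $\delta$-approximate Markov model. The implied constants depend only on $\alpha$ and $c$.
\end{thm}

An error of order $\sqrt\delta$ is unavoidable (Proposition~\ref{prop:sqrt}). Finally, Fawzi and Renner~\cite{FR15} showed that if $I(X:Y|C)$ is small, then each source can be approximately regenerated by a channel acting on $C$. One might hope that this property is all that extraction needs. Proposition~\ref{prop:recovery} shows that it is not. For every function and every integer $L\ge1$ there is a classical counterexample with recovery error $1/L$ in which each source lacks only $(L+1)^2$ bits of min-entropy.

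\subsection{Related work}

Two-source extraction against quantum adversaries was first studied by Kasher and Kempe~\cite{KK12}, and then by Chung, Li and Wu~\cite{CLW14}, in models that prescribe how the side information is created. The Markov model~\cite{AFPS16} constrains the state instead. Within it, Miller, Sandfuchs and Ferradini~\cite{MSF25} showed that the extractor of~\cite{DEOR04} can output $k_1+k_2-n-4\log(1/\eps)-O(1)$ bits. At $\delta=0$, Theorem~\ref{thm:deor} replaces the $4$ by $2$ and matches their bound for sources without side information.

Aggarwal, Boddu, Jain and Obremski~\cite{ABJO21} and Sandfuchs, Ferradini and Renner~\cite{SFR25} introduced models in which the sources may be obtained by measuring an entangled state. They prove security for inner-product-type extractors when $k_1+k_2>n$. No analogue of Theorem~\ref{thm:main} can hold in the model of~\cite{SFR25}, where some classical extractors fail completely. Our proof of Theorem~\ref{thm:deor} combines an $L_2$ calculation in the style of~\cite{SFR25} with the recovery map of~\cite{JRSWW18}. Theorem~\ref{thm:multi} follows Rao's strategy of repeatedly condensing a somewhere-random source~\cite{Rao09}. Rows are merged by taking an XOR of decorrelated outputs, as in~\cite{Cohen15}, for which we use the quantum-secure non-malleable extractor of Boddu, Jain and Kapshikar~\cite{BJK21}.

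Ball, Goldreich and Malkin~\cite{BGM22} studied extraction from classical sources with bounded dependence, including bounded mutual information. We are not aware of earlier work that derives security against quantum side information from a non-zero bound on $I(X:Y|C)$.

\subsection{Proof outline and techniques}

Suppose that a function $f$ is biased on $(X,Y)$. We would like to use $C$ to draw many samples $x_1,x_2,\dots$ of the first source, all correlated with the same $Y$. If $f$ is an extractor, about $n$ such samples confine $Y$ to a short list, contradicting its min-entropy. Applying a recovery map repeatedly, as Li and Winter did in the study of squashed entanglement~\cite{LW18}, produces such samples. However, the errors add up, so this requires $\delta$ to be inverse polynomial in $n$. Our main idea is to let the errors multiply instead. We show that $r$ samples succeed with weight $e^{-O(\delta r)}$. This is exponentially small, but an exponentially small weight can be paid for with min-entropy. The proof has the following steps.
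\begin{enumerate}
\item We replace the Petz recovery map by a version $T=\sum_xT_x$ that acts on square roots of states. It is a positive semi-definite contraction. A complex interpolation argument shows that it describes $\rho_{XYC}$ up to an error $\sqrt\delta$ (Section~\ref{sec:surrogate}).
\item We bound the advantage of the adversary by a correlation between two consecutive samples (Section~\ref{sec:pair}). As in~\cite{KT08,AFPS16}, the second sample plays the role of the adversary's measurement.
\item Products of the $T_x$ define a classical process in which each sample has high min-entropy given the past. The extractor property gives an exponential tail bound for this process (Section~\ref{sec:tail}).
\item Positivity lets us bound the moment generating function of $r$ steps from below by the $r$'th power of that of one step, as in the inequality of Blakley and Roy for walks in graphs~\cite{BR65}. Comparing the two bounds proves the theorems (Section~\ref{sec:compare}).
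\end{enumerate}

\paragraph{Organisation of the paper.} Section~\ref{sec:prel} collects notation and known results. Section~\ref{sec:model} defines the model and proves the two impossibility results. Theorems~\ref{thm:main} and~\ref{thm:structure} are proved in Section~\ref{sec:security}, and Theorems~\ref{thm:deor} and~\ref{thm:multi} in Section~\ref{sec:explicit}. Section~\ref{sec:open} lists open questions.

\section{Preliminaries}\label{sec:prel}

All Hilbert spaces have finite dimension, and $\log$ is to base $2$. We write $\|\cdot\|_p$ for the Schatten norms and $\ip AB=\tr A^\dagger B$. Two states are \emph{$\eta$-close} if $\frac12\|\rho-\sigma\|_1\le\eta$. The uniform state on $m$ bits is $\rho_{U_m}$. An $m$-bit classical system $Z$ is \emph{$\eta$-close to uniform given $E$} if $\rho_{ZE}$ is $\eta$-close to $\rho_{U_m}\otimes\rho_E$. The conditional mutual information is $I(A:B|C)=H(AC)+H(BC)-H(C)-H(ABC)$, in bits.

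A state with classical $X$ and $Y$ is written
\[
\rho_{XYC}=\sum_{x,y}\proj x\otimes\proj y\otimes\rho_{xy}\;,\qquad
\rho_x=\sum_y\rho_{xy}\;,\qquad\rho_y=\sum_x\rho_{xy}\;,\qquad\rho=\sum_{x,y}\rho_{xy}\;.
\]
Thus $\rho_{xy}$, $\rho_x$ and $\rho_y$ are unnormalised operators on $C$, and $\rho=\rho_C$. We restrict $C$ to the support of $\rho$, so that $\rho$ is invertible. The min-entropy has the two descriptions~\cite{KRS09}
\begin{equation}\label{eq:hmin}
2^{-\Hmin(X|C)}=\max_{\text{POVM }\{M_x\}}\sum_x\tr M_x\rho_x=\min\{\tr\sigma:\ \rho_x\le\sigma\text{ for all }x\}\;.
\end{equation}

We use two further known results. The first is a case of Lieb's concavity theorem.

\begin{lemma}[\cite{Lieb73}]\label{lem:lieb}
For every matrix $B$, the function $\sigma\mapsto\tr(\sigma^{1/2}B\sigma^{1/2}B^\dagger)$ is concave on positive semi-definite matrices.
\end{lemma}

The second is the recovery theorem, combined with the usual bound on the trace distance in terms of the fidelity. It is needed only in Section~\ref{sec:explicit}.

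\begin{lemma}[\cite{FR15,JRSWW18}]\label{lem:FR}
If $I(A:B|C)\le\delta$, then $\rho_{ABC}$ is $\sqrt\delta$-close to $\mathcal R(\rho_{AC})$, where $\mathcal R$ is the channel from $C$ to $BC$ given by
\[
\mathcal R(\omega)=\int K_t\,(\id_B\otimes\omega)\,K_t^\dagger\,d\nu(t)\;,\qquad K_t=\rho_{BC}^{(1+it)/2}\rho_C^{-(1+it)/2}\;,
\]
and $\nu$ is a fixed probability measure on $\mathbb R$.
\end{lemma}

\section{Extractors in the approximate Markov model}\label{sec:model}

\subsection{Definitions}

\begin{definition}[Two-source extractor]
Let $k_1,k_2\ge0$. A function $\Ext:\{0,1\}^{n_1}\times\{0,1\}^{n_2}\to\{0,1\}^m$, $m\ge1$, is a $(k_1,k_2,\eps)$ two-source extractor if $\Ext(X,Y)$ is $\eps$-close to uniform whenever $X$ and $Y$ are independent, $\Hmin(X)\ge k_1$ and $\Hmin(Y)\ge k_2$.
\end{definition}

\begin{definition}[Approximate Markov model]
A state $\rho_{X_1\cdots X_lC}$ with classical $X_1,\dots,X_l$ is in the $\delta$-approximate Markov model if $I(X_i:X_{\bar i}|C)\le\delta$ for every $i$. Here $X_{\bar i}$ denotes all the sources other than $X_i$.
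\end{definition}

\begin{definition}[Quantum-proof extractor]
A function $\Ext$ is a $(k_1,\dots,k_l,\eps)$ quantum-proof $l$-source extractor in the $\delta$-approximate Markov model if, for every state in that model with $\Hmin(X_j|C)\ge k_j$ for all $j$, the output $\Ext(X_1,\dots,X_l)$ is $\eps$-close to uniform given $C$. It is \emph{strong in the $i$'th input} if the output is $\eps$-close to uniform given $X_iC$.
\end{definition}

For $\delta=0$ these are the definitions of~\cite{AFPS16}.

\subsection{Limitations}

The following simple example, a quantitative form of an obstruction considered in~\cite{BGM22}, shows how the error must depend on $\delta$.

\begin{prop}\label{prop:sqrt}
For every function $\Ext$ on $l$ sources and every $\delta\le1$ there are sources in the $\delta$-approximate Markov model, with trivial $C$ and $\Hmin(X_i)\ge n_i-1$, on which the output is at distance at least $0.4\sqrt\delta$ from uniform.
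\end{prop}

\begin{proof}
Let $f=\pm1$ encode the first output bit, with the sign chosen so that its mean $\mu$ under the uniform distribution $u$ is non-negative. Let $\theta=\sqrt{\delta\ln2}$ and $p=u\cdot(1+\theta f)/(1+\theta\mu)$. Then $p\le2u$, which gives the entropy bounds. Since $u$ is a product distribution,
\[
I(X_i:X_{\bar i})\le D(p\|u)\le\log\E_u(p/u)^2=\log\frac{1+2\theta\mu+\theta^2}{(1+\theta\mu)^2}\le\log(1+\theta^2)\le\delta\;.
\]
Finally $\E_pf=(\mu+\theta)/(1+\theta\mu)\ge\theta$, so the first bit is at distance at least $\theta/2$ from uniform.
\end{proof}

Call $\rho_{XYC}$ \emph{$\eta$-recoverable} if it is $\eta$-close to $\mathcal R(\rho_{YC})$ for some channel $\mathcal R$ from $C$ to $XC$, and also to $\mathcal R'(\rho_{XC})$ for some channel $\mathcal R'$ from $C$ to $YC$. It is known that a small recovery error is compatible with a large conditional mutual information, even classically~\cite{SR18}. The next proposition shows that this gap defeats every extractor.

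\begin{prop}\label{prop:recovery}
For every function $\Ext:\{0,1\}^{n_1}\times\{0,1\}^{n_2}\to\{0,1\}^m$ and every integer $L\ge1$ there is a classical $\frac1L$-recoverable state with
\[
\Hmin(X|C)\ge n_1-(L+1)^2\;,\qquad\Hmin(Y|C)\ge n_2-(L+1)^2\;,
\]
on which the first bit of $\Ext(X,Y)$ is constant.
\end{prop}

\begin{proof}
Let $b$ be a value that the first output bit takes on at least half of all inputs. Let $\Omega$ be the set of tuples $(x_0,\dots,x_L,y_0,\dots,y_L)$ such that this bit equals $b$ on every pair $(x_i,y_j)$. By Jensen's inequality, applied once on each side, $\Omega$ has density at least $2^{-(L+1)^2}$. Choose a uniform element of $\Omega$ and independent uniform $I,J\in\{1,\dots,L\}$, and set
\[
X=x_0\;,\qquad Y=y_0\;,\qquad C=\big((x_1,\dots,x_I),(y_1,\dots,y_J)\big)\;.
\]
Without the conditioning on $\Omega$, a guess of $X$ from $C$ would succeed with probability $2^{-n_1}$. The conditioning raises this by a factor of at most $2^{(L+1)^2}$, and the same holds for $Y$.

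Let $\mathcal R$ remove $x_I$ from $C$ and output it as $X$. The $x_i$ are exchangeable, so the result is the original distribution with $I$ replaced by $I-1$. This is at distance $1/L$ from the original. The channel $\mathcal R'$ is defined in the same way.
\end{proof}

In particular, Theorem~\ref{thm:main} cannot be deduced from the existence of good recovery maps. Its proof has to use more of the hypothesis.

\section{Security of two-source extractors in the approximate Markov model}\label{sec:security}

Throughout this section $\rho_{XYC}$ is a fixed state with $I(X:Y|C)\le\delta$. The two sources play symmetric roles in Theorems~\ref{thm:main} and~\ref{thm:structure}. It is therefore enough to prove both with $\Delta=\Delta(n)$, where $n=n_2$ is the length of $Y$, and to prove strongness in $Y$.

\subsection{A positive version of the recovery map}\label{sec:surrogate}

Regard the operators on $C$ as a Hilbert space with the inner product $\ip\cdot\cdot$. Define
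\[
\alpha_x=\rho^{-1/4}\rho_x^{1/2}\rho^{-1/4}\;,\qquad T_x(A)=\alpha_xA\alpha_x\;,\qquad T=\sum_xT_x\;,\qquad\xi_y=\rho_y^{1/2}\;.
\]
Note that $\sum_y\|\xi_y\|_2^2=1$. Each $T_x$ is positive in two senses. It maps positive semi-definite operators to positive semi-definite operators. It is also positive semi-definite as an operator on the Hilbert space, since $\ip A{T_x(A)}=\|\alpha_x^{1/2}A\alpha_x^{1/2}\|_2^2$. Inequalities between such maps refer to the second sense.

\begin{lemma}\label{lem:T}
We have $T_x(\rho^{1/2})=\rho^{-1/4}\rho_x\rho^{-1/4}$, $T(\rho^{1/2})=\rho^{1/2}$ and $0\le T\le1$.
\end{lemma}

\begin{proof}
The two identities follow by substitution. Every eigenvalue $\lambda\ge0$ of $T$ has a Hermitian eigenvector $A$, because $T$ commutes with taking adjoints. Choose $c$ with $\pm A\le c\rho^{1/2}$. Applying $T^j$ gives $\pm\lambda^jA\le c\rho^{1/2}$ for all $j$, so $\lambda\le1$.
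\end{proof}

We will work with the following substitute for $\rho_{XYC}$:
\[
\tilde\rho_{XYC}=\sum_{x,y}\proj x\otimes\proj y\otimes\tilde\rho_{xy}\;,\qquad\tilde\rho_{xy}=\rho_y^{1/4}\,T_x(\xi_y)\,\rho_y^{1/4}\;.
\]
Its trace is $\sum_y\ip{\xi_y}{T\xi_y}\le1$. The overlap estimated in the next proof is the one that defines the R\'enyi conditional mutual information of order $1/2$ in~\cite{BSW15}. The use of complex interpolation follows~\cite{Wilde15,JRSWW18}. Evaluating in the interior of the strip lets us avoid the average over rotations, and so keeps $T_x$ positive.

\begin{lemma}\label{lem:close}
We have $\sum_y\ip{\xi_y}{T\xi_y}\ge1-\delta$ and $\|\rho_{XYC}-\tilde\rho_{XYC}\|_1\le2\sqrt\delta$.
\end{lemma}

\begin{proof}
Write $R=\rho_{XYC}$ and $\tilde R=\tilde\rho_{XYC}$. We may assume that $\delta=I(X:Y|C)$. All the quantities involved are continuous in $R$ as long as $\rho_C$ is invertible, so we may also assume that $R$ is invertible. Define the entire functions
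\[
G(z)=\rho_{XC}^z\,\rho_C^{-z}\,\rho_{YC}^z\;,\qquad F(z)=\tr\big[R^{1-z}G(z)\big]\;,
\]
where all operators act on $XYC$. On the line $\operatorname{Re}z=0$, the operator $G(z)$ is unitary and $\|R^{1-z}\|_1=1$. On the line $\operatorname{Re}z=\frac12$ we have $\|R^{1-z}\|_2=1$, and tracing out $X$ first gives
\[
\|G(z)\|_2^2=\tr\big[\rho_{YC}^{\bar z}\rho_C^{-\bar z}\rho_{XC}\,\rho_C^{-z}\rho_{YC}^z\big]=\tr\rho_{YC}=1\;.
\]
So $|F|\le1$ on both lines. As $F$ is bounded on the strip between them, $|F|\le1$ on the whole strip. Moreover $F(0)=1$ and
\[
F'(0)=\tr\big[R(-\ln R+\ln\rho_{XC}-\ln\rho_C+\ln\rho_{YC})\big]=-\delta\ln2\;.
\]

The function $u=1-\operatorname{Re}F$ is harmonic and non-negative on the strip. The map $z\mapsto\tan(\pi(z-\frac14))$ sends the open strip conformally onto the unit disc, and sends $\frac14$ to $0$. A real point $s\in(0,\frac14)$ goes to a point $v$ with $(1-|v|)/(1+|v|)=\tan\pi s$. Harnack's inequality gives $u(s)\ge u(\frac14)\tan\pi s$. Dividing by $s$ and letting $s\to0$, we obtain
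\[
u(\tfrac14)\le\frac{\delta\ln2}\pi\le\frac\delta4\;.
\]

Let $G=G(\frac14)$. The $(x,y)$ block of $G^\dagger G$ is $\rho_y^{1/4}\alpha_x\rho_y^{1/4}$, whose square is $\tilde\rho_{xy}$. Hence $G^\dagger G=\tilde R^{1/2}$. By the Cauchy--Schwarz inequality,
\[
\tr\big[R^{1/2}\tilde R^{1/2}\big]=\|GR^{1/4}\|_2^2\ge\big|\tr[GR^{1/4}R^{1/2}]\big|^2=|F(\tfrac14)|^2\ge2\operatorname{Re}F(\tfrac14)-1\ge1-\frac\delta2\;.
\]
Since $\tr\tilde R\le1$, it follows that $\|R^{1/2}-\tilde R^{1/2}\|_2^2\le1+\tr\tilde R-(2-\delta)\le\delta$. The left-hand side is non-negative, so $\tr\tilde R\ge1-\delta$. Finally,
$\|R-\tilde R\|_1\le\|R^{1/2}-\tilde R^{1/2}\|_2\,\|R^{1/2}+\tilde R^{1/2}\|_2\le2\sqrt\delta$.
\end{proof}

\subsection{From the distinguisher to two consecutive samples}\label{sec:pair}

For a function $f:\{0,1\}^{n_1}\times\{0,1\}^{n}\to[-1,1]$ and $b\in\{1,2\}$, define
\[
T_y^f=\sum_xf(x,y)\,T_x\;,\qquad\beta_b(f)=\sum_y\ip{\xi_y}{(T_y^f)^b\,\xi_y}\;.
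\]
Since $-T\le T_y^f\le T$, we have $\beta_b(f)\le1$. The quantity $\beta_1(f)=\sum_{x,y}f(x,y)\tr\tilde\rho_{xy}$ is the mean of $f$ under $\tilde\rho$. The quantity $\beta_2(f)=\sum_y\|T_y^f\xi_y\|_2^2$ controls what an adversary holding $YC$ can see. This is the content of the next lemma, a variant of the quantum XOR lemmas of~\cite{KK12,MSF25}.

\begin{lemma}\label{lem:xor}
Let $Z=\Ext(X,Y)\in\{0,1\}^m$ and $f_a(x,y)=(-1)^{a\cdot\Ext(x,y)}$. Then
\[
\frac12\|\rho_{ZYC}-\rho_{U_m}\otimes\rho_{YC}\|_1\le2\sqrt\delta+\frac12\Big(\sum_{a\ne0}\beta_2(f_a)\Big)^{1/2}\;.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:close}, replacing $\rho$ by $\tilde\rho$ in both terms changes the left-hand side by at most $2\sqrt\delta$. Let $M=2^m$. The $(z,y)$ block of $\tilde\rho_{ZYC}-\rho_{U_m}\otimes\tilde\rho_{YC}$ is $\rho_y^{1/4}A_{zy}\rho_y^{1/4}$, where
\[
A_{zy}=\frac1M\sum_{a\ne0}(-1)^{a\cdot z}\,T_y^{f_a}\xi_y\;.
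\]
By H\"older's inequality, the trace norm of this block is at most $(\tr\rho_y)^{1/2}\|A_{zy}\|_2$. By the Cauchy--Schwarz inequality and Parseval's identity, the sum of these bounds over $z$ and $y$ is at most
\[
\Big(M\sum_{z,y}\|A_{zy}\|_2^2\Big)^{1/2}=\Big(\sum_{a\ne0}\beta_2(f_a)\Big)^{1/2}\;.\qedhere
\]
\end{proof}

\subsection{Repeated sampling}\label{sec:tail}

From now on we assume that
\begin{equation}\label{eq:entropy}
\Hmin(X|C)\ge k_1+\Delta\;,\qquad\Hmin(Y|C)\ge k_2+\Delta\;,\qquad\Delta=\Delta(n)\;.
\end{equation}
As $\Hmin(Y|C)\le n$ and $k_2\ge0$, we have $\Delta\le n$. By~\eqref{eq:Delta} this implies
\begin{equation}\label{eq:small}
\delta\le\gamma^3/13\qquad\text{and}\qquad2^{-n}\le\gamma/2\;.
\end{equation}

For a word $w=(x_1,\dots,x_s)$ of values of $X$, let $T_w=T_{x_s}\cdots T_{x_1}$. Thus $T_w(A)=B_wAB_w^\dagger$ with $B_w=\alpha_{x_s}\cdots\alpha_{x_1}$. For $\sigma\ge0$ define
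\[
Q_w(\sigma)=\ip{\sigma^{1/2}}{T_w\sigma^{1/2}}=\tr\big[\sigma^{1/2}B_w\sigma^{1/2}B_w^\dagger\big]\ge0\;,
\]
and set
\[
q(w)=Q_w(\rho)\;,\qquad P(y,w)=Q_w(\rho_y)\;.
\]
One can think of $q$ as the law of $s$ samples of the first source, and of $P(y,w)$ as the weight with which $Y=y$ survives the sampling.

\begin{lemma}\label{lem:process}
For every $s\ge0$ the following hold, where $w$ ranges over words of length $s$.
\begin{enumerate}
\item $q$ is a probability distribution, $\sum_xq(wx)=q(w)$, and $\sum_w\max_xq(wx)\le2^{-k_1-\Delta}$.
\item $\sum_yP(y,w)\le q(w)$.
\item There are numbers $q'(w)\ge0$ with $\sum_wq'(w)\le2^{-k_2-\Delta}$ such that $P(y,w)\le q'(w)$ for all $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M_w=\rho^{-1/4}T_w(\rho^{1/2})\rho^{-1/4}\ge0$. By Lemma~\ref{lem:T}, $\sum_wM_w=\id$, so these operators form a POVM. We have $q(w)=\tr\rho M_w$ and
\[
q(wx)=\ip{T_x\rho^{1/2}}{T_w\rho^{1/2}}=\tr\rho_xM_w\;.
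\]
The first claim now follows from~\eqref{eq:hmin}.

The function $Q_w$ is homogeneous of degree one, and it is concave by Lemma~\ref{lem:lieb}. It is therefore superadditive, which gives the second claim. Being superadditive and non-negative, it is also monotone. By~\eqref{eq:hmin} there is $\sigma$ with $\rho_y\le\sigma$ for all $y$ and $\tr\sigma\le2^{-k_2-\Delta}$. Take $q'(w)=Q_w(\sigma)$. Then $P(y,w)\le q'(w)$, and $\sum_wq'(w)=\ip{\sigma^{1/2}}{T^s\sigma^{1/2}}\le\tr\sigma$ by Lemma~\ref{lem:T}.
\end{proof}

Call a function $f$ with values in $[-1,1]$ \emph{$\theta$-balanced} if $|\E f(X',Y')|\le\theta$ for all independent $X',Y'$ with $\Hmin(X')\ge k_1$ and $\Hmin(Y')\ge k_2$. Fix $b\in\{1,2\}$ and an integer $r\ge1$. For a word $w$ of length $br$ and $1\le j\le r$, let
\[
g_j(y,w)=\begin{cases}f(x_j,y)&\text{if }b=1,\\ f(x_{2j-1},y)\,f(x_{2j},y)&\text{if }b=2.\end{cases}
\]

\begin{lemma}\label{lem:tail}
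Let $f$ be $\theta$-balanced, and let $\mathcal B$ be the set of pairs $(y,w)$ with $\sum_jg_j(y,w)>(\theta+3\gamma)r$. Then
\[
P(\mathcal B)\le2^ne^{-\gamma^2r/2}+3\cdot2^{-\Delta}/\gamma\;.
\]
\end{lemma}

\begin{proof}
Words with $q(w)=0$ have no weight under $P$, and we ignore them. Let $q_j$ be the distribution of $x_{bj}$ under $q$ conditioned on the preceding letters, and let $\mu_j(y)=\sum_xq_j(x)f(x,y)$. Write $g_j=c_jf(x_{bj},y)$, where $c_j\in[-1,1]$ depends only on $y$ and the preceding letters. Then
\begin{equation}\label{eq:split}
g_j\le D_j+|\mu_j(y)|\;,\qquad\text{where}\quad D_j=c_j\big(f(x_{bj},y)-\mu_j(y)\big)\;.
\end{equation}
We exclude three events.

\emph{The samples deviate from their means.} For fixed $y$, the $D_j$ are martingale differences under $q$. Given the preceding letters, each lies in an interval of length at most $2$. By the Azuma--Hoeffding inequality, $\sum_jD_j\ge\gamma r$ has $q$-probability at most $e^{-\gamma^2r/2}$. We have $P(y,w)\le q(w)$, and there are $2^n$ values of $y$. So this event has $P$-weight at most $2^ne^{-\gamma^2r/2}$.

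\emph{Many samples have low entropy.} Call the step $j$ \emph{weak} if $\max_xq_j(x)>2^{-k_1}$. By Lemma~\ref{lem:process}(1) and Markov's inequality, each step is weak with $q$-probability at most $2^{-\Delta}$. So the $q$-probability of having at least $\gamma r$ weak steps is at most $2^{-\Delta}/\gamma$. This event depends only on $w$, and by Lemma~\ref{lem:process}(2) the same bound holds for its $P$-weight.

\emph{The value $y$ is often exceptional.} Suppose that $j$ is not weak. Then fewer than $2^{k_2}$ values $y$ satisfy $\mu_j(y)>\theta$, since otherwise $q_j$ and the uniform distribution on these values would contradict the assumption on $f$. The same holds for $\mu_j(y)<-\theta$. Let $L(w)$ be the set of $y$ such that $|\mu_j(y)|>\theta$ for at least $\gamma r$ steps $j$ that are not weak. Counting pairs $(j,y)$ gives $|L(w)|\le2^{k_2+1}/\gamma$. By Lemma~\ref{lem:process}(3), the event $y\in L(w)$ has $P$-weight at most $2\cdot2^{-\Delta}/\gamma$.

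Outside these three events we have $\sum_jD_j\le\gamma r$ and $\sum_j|\mu_j(y)|\le(\theta+2\gamma)r$. By~\eqref{eq:split}, such a pair $(y,w)$ is not in $\mathcal B$.
\end{proof}

\subsection{Comparing one step with many}\label{sec:compare}

\begin{lemma}\label{lem:key}
Assume~\eqref{eq:entropy}. If $f$ is $\theta$-balanced, then $\beta_b(f)\le\theta+7\gamma$ for $b\in\{1,2\}$.
\end{lemma}

\begin{proof}
We may assume that $\theta+4\gamma\le1$, since $\beta_b(f)\le1$. Set
\[
r=\lceil8n/\gamma^2\rceil\le9n/\gamma^2\;,\qquad\lambda=\frac\delta\gamma+\frac1r\;.
\]
By~\eqref{eq:small}, $\lambda\le\gamma^2/4$. Define
\[
W_y=T^b+\lambda\,(T_y^f)^b\;,\qquad S=\sum_y\ip{\xi_y}{W_y^r\,\xi_y}\;.
\]
Each $W_y$ is positive semi-definite. For $b=1$ it equals $\sum_x(1+\lambda f(x,y))T_x$, and for $b=2$ it is a sum of squares of self-adjoint operators.

We first bound $S$ from below. The vector $\bigoplus_y\xi_y$ has norm one. By Jensen's inequality for its spectral measure with respect to $\bigoplus_yW_y$,
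\[
S^{1/r}\ge\sum_y\ip{\xi_y}{W_y\,\xi_y}=\sum_y\ip{\xi_y}{T^b\xi_y}+\lambda\beta_b(f)\;.
\]
By Lemma~\ref{lem:close} and Jensen's inequality again, $\sum_y\ip{\xi_y}{T^b\xi_y}\ge(1-\delta)^b\ge1-2\delta$. Hence
\begin{equation}\label{eq:lower}
S^{1/r}\ge1-2\delta+\lambda\beta_b(f)\;.
\end{equation}

We now bound $S$ from above. Expand $W_y^r$ into words of length $br$. All the factors below are non-negative, and $P$ has total weight at most one, so
\[
S=\sum_{y,w}P(y,w)\prod_{j=1}^r\big(1+\lambda g_j(y,w)\big)\le e^{\lambda(\theta+3\gamma)r}+e^{\lambda r}P(\mathcal B)\;.
\]
We apply Lemma~\ref{lem:tail} and treat its two terms separately. Using $\lambda\le\gamma^2/4$ and~\eqref{eq:small},
\[
e^{\lambda r}\cdot2^ne^{-\gamma^2r/2}\le2^ne^{-\gamma^2r/4}\le2^ne^{-2n}\le2^{-n}\le\gamma/2\;.
\]
Using $\lambda r\le9\delta n/\gamma^3+1$ and $9\log e<13$,
\[
e^{\lambda r}\cdot3\cdot2^{-\Delta}/\gamma\le e\,2^{13\delta n/\gamma^3}\cdot3\cdot2^{-\Delta}/\gamma=\frac{3e}{32}\,\gamma\le\gamma/2\;.
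\]
Since $\lambda r\ge1$, we conclude that $S\le(1+\gamma)\,e^{\lambda(\theta+3\gamma)r}\le e^{\lambda(\theta+4\gamma)r}$. The inequality $e^t\le1+t+t^2$, valid for $t\in[0,1]$, then gives
\begin{equation}\label{eq:upper}
S^{1/r}\le1+\lambda(\theta+4\gamma)+\lambda^2\;.
\end{equation}
Combining~\eqref{eq:lower} and~\eqref{eq:upper}, we get $\beta_b(f)\le\theta+4\gamma+\lambda+2\delta/\lambda\le\theta+7\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every $a\ne0$ the function $f_a$ is $2\eps$-balanced, because $\Ext$ is a $(k_1,k_2,\eps)$ extractor. By Lemmas~\ref{lem:xor} and~\ref{lem:key}, the distance of the output from uniform given $YC$ is at most
\[
2\sqrt\delta+\tfrac12\sqrt{2^m(2\eps+7\gamma)}\;.
\]
Let $\eps'=\sqrt{2^m(\eps+4\gamma)}$, so that $\eps'\ge\sqrt{8\gamma}$. By~\eqref{eq:small}, the first term is at most $2\sqrt{\gamma/13}\le\eps'/5$. The second term is at most $\eps'/\sqrt2$. Their sum is less than $\eps'$.
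\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $p$ be the distribution of $(X,Y)$, and let $\mathcal K$ be the convex hull of the product distributions with min-entropies at least $k_1$ and $k_2$. This is a non-empty compact convex set. By the minimax theorem,
\[
\min_{p'\in\mathcal K}\tfrac12\|p-p'\|_1=\max_{0\le f\le1}\big(\E_pf-\theta(f)\big)\;,\qquad\text{where}\quad\theta(f)=\max_{p'\in\mathcal K}\E_{p'}f\;.
\]
Every such $f$ is $\theta(f)$-balanced. By Lemma~\ref{lem:close}, Lemma~\ref{lem:key} and~\eqref{eq:small},
$\E_pf\le\beta_1(f)+2\sqrt\delta\le\theta(f)+8\gamma$.
\end{proof}

\section{Explicit constructions}\label{sec:explicit}

\subsection{Two sources of low entropy}\label{sec:low}

Chattopadhyay and Zuckerman~\cite{CZ19} constructed an explicit $(k_0,k_0,n^{-\Omega(1)})$ two-source extractor with $n$-bit inputs, one output bit and $k_0=\log^{O(1)}n$.

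\begin{cor}\label{cor:cz}
There is a constant $c_1$ such that, for all large $n$, all $k\ge\log^{c_1}n$ and all $\delta$, this function is a $(k,k,\eps)$ quantum-proof two-source extractor in the $\delta$-approximate Markov model, strong in each input separately, with
\[
\eps=O\big((\delta n/k)^{1/6}\big)+n^{-\Omega(1)}\;.
\]
\end{cor}

\begin{proof}
Take $\gamma=\max\{(52\delta n/k)^{1/3},1/n\}$. If $\gamma>1$ there is nothing to prove. Otherwise $\Delta(n)\le k/4+2\log n+5\le k-k_0$ for a suitable $c_1$, and Theorem~\ref{thm:main} applies.
\end{proof}

To get a long output we use two recent results, both for any constant entropy rate and any inverse polynomial error. Li~\cite[Theorem~1.5]{Li26} gives an explicit two-source extractor with $\Omega(n)$ output bits. Cheng and Wu~\cite[Theorem~1.8]{CW26} give an explicit quantum-proof seeded extractor with seed length $O(\log n)$ and $\Omega(n)$ output bits.

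\begin{cor}
For all constants $\mu\in(0,1)$ and $c>0$ there is $c'>0$ such that, for all large $n$, there is an explicit $(\mu n,\mu n,O(n^{-c}))$ quantum-proof two-source extractor in the $n^{-c'}$-approximate Markov model, with $n$-bit inputs and $\Omega(n)$ output bits.
\end{cor}

\begin{proof}
Let $\Ext'$ be the seeded extractor for entropy $\mu n$ and error $n^{-c}$, with seed length $d=O(\log n)$. Set $\gamma=2^{-d}n^{-2c}$. Let $\Ext$ be Li's extractor for entropy rate $\mu/2$ and error $\gamma$, truncated to $d$ bits. Choose $c'$ so that $n^{-c'}\le\mu\gamma^3/52$. Then $\Delta(n)\le\mu n/2$ for large $n$. By Theorem~\ref{thm:main}, $\Ext(X,Y)$ is $\sqrt5\,n^{-c}$-close to uniform given $YC$. Hence $\Ext'(Y,\Ext(X,Y))$ is $(\sqrt5+1)n^{-c}$-close to uniform given $C$.
\end{proof}

\subsection{Two sources of high entropy}

\begin{proof}[Proof of Theorem~\ref{thm:deor}]
By symmetry it is enough to prove strongness in $Y$. By Lemma~\ref{lem:FR}, $\rho_{XYC}$ is $\sqrt\delta$-close to an average, over $t$, of the states $\sigma_{XYC}$ with blocks
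\[
\sigma_{xy}=K_y\,\rho_x\,K_y^\dagger\;,\qquad K_y=\rho_y^{(1+it)/2}\rho^{-(1+it)/2}\;.
\]
Each of them has $\sigma_{YC}=\rho_{YC}$. It therefore suffices to show, for each $t$, that
\[
\|\sigma_{ZYC}-\rho_{U_m}\otimes\sigma_{YC}\|_1\le2^{(n+m-k_1-k_2)/2}\;,\qquad Z=\Ext(X,Y)\;.
\]

Write $\hat A=\rho^{-1/4}A\rho^{-1/4}$ and $M=2^m$. The sum $\sum_x\|\hat\rho_x\|_2^2$ is the success probability of the POVM $\{\rho^{-1/2}\rho_x\rho^{-1/2}\}_x$, so it is at most $2^{-k_1}$. In the same way $\sum_y\|\hat\rho_y\|_2^2\le2^{-k_2}$. For suitable operators $-\id\le S_{zy}\le\id$, the trace norm above equals $\sum_{z,y}\ip{N_{zy}}{A_{zy}}$, where
\[
N_{zy}=\rho^{1/4}K_y^\dagger S_{zy}K_y\rho^{1/4}\;,\qquad A_{zy}=\frac1M\sum_{a\ne0}(-1)^{a\cdot z}\sum_x(-1)^{a\cdot\Ext(x,y)}\hat\rho_x\;.
\]
We have $\pm N_{zy}\le B_y$, where $B_y=\rho^{it/2}\hat\rho_y\rho^{-it/2}$. Since $\tr(B_y-N_{zy})(B_y+N_{zy})\ge0$, this gives $\|N_{zy}\|_2\le\|\hat\rho_y\|_2$. Hence $\sum_{z,y}\|N_{zy}\|_2^2\le M2^{-k_2}$.

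For $a\ne0$, the map $(x,y)\mapsto a\cdot\Ext(x,y)$ is a non-degenerate bilinear form over $\mathbb F_2$. Applying Parseval's identity in $z$ and then in $y$,
\[
\sum_{z,y}\|A_{zy}\|_2^2=\frac{M-1}M\,2^n\sum_x\|\hat\rho_x\|_2^2\le2^{n-k_1}\;.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{A constant number of sources of polynomially small entropy}

The next lemma reduces approximately conditionally independent seeds to the usual tampering experiment. Its second part uses the chain rule for the conditional mutual information, which has no counterpart for recoverability.

\begin{lemma}\label{lem:seed}
Let $S,S',X$ be classical, with $S\in\{0,1\}^d$ and $I(SS':X|C)\le\delta$. Suppose that $S$ is $\eta$-close to uniform given $C$. Then:
\begin{enumerate}
\item $\rho_{SXC}$ is $(\eta+2\sqrt\delta)$-close to $\rho_{U_d}\otimes\rho_{XC}$.
\item There are channels $\mathcal R_s$ from $C$ to $S'C$, with classical $S'$, such that $\rho_{SS'XC}$ is $(\eta+3\sqrt\delta)$-close to $2^{-d}\sum_s\proj s\otimes\mathcal R_s(\rho_{XC})$.
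\end{enumerate}
\end{lemma}

\begin{proof}
By the chain rule, both $I(S:X|C)$ and $I(S':X|SC)$ are at most $\delta$. Lemma~\ref{lem:FR} gives a channel $\mathcal R$ from $C$ to $XC$ such that $\mathcal R(\rho_{SC})$ is $\sqrt\delta$-close to $\rho_{SXC}$. The state $\mathcal R(\rho_{SC})$ is $\eta$-close to $\rho_{U_d}\otimes\mathcal R(\rho_C)$, and $\mathcal R(\rho_C)$ is $\sqrt\delta$-close to $\rho_{XC}$. This proves the first claim.

For the second, apply Lemma~\ref{lem:FR} to the state conditioned on each value $S=s$, to obtain a channel $\mathcal R_s$ that recovers $S'$. By concavity of the square root, applying $\mathcal R_S$ to $\rho_{SXC}$ gives a state that is $\sqrt\delta$-close to $\rho_{SS'XC}$. Now use the first claim.
\end{proof}

We need two known constructions. The first lemma is the $t$-non-malleable extractor of~\cite{BJK21}, with its error set to $2^{-n^{\Omega(1)}}$ and its output truncated.

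\begin{lemma}[{\cite[Theorem~4]{BJK21}}]\label{lem:nm}
For every constant $\alpha\in(0,1)$ there is $\kappa>0$ such that, for all large $n$, there are an integer $d$ and a power of two $t$ with $n^\kappa\le t\le d\le n^{\alpha/2}$, and an explicit function $\nm:\{0,1\}^n\times\{0,1\}^d\to\{0,1\}^d$, with the following property. Let $\Hmin(X|E)\ge n^\alpha$, and let $S$ be uniform and independent of $XE$. Apply to $E$ any channel, depending on $S$, that outputs a system $E'$ and seeds $S_1,\dots,S_{t-1}$ different from $S$. Then $\nm(X,S)$ is $2^{-n^\kappa}$-close to uniform given $S$, $E'$ and all the $S_j$ and $\nm(X,S_j)$.
\end{lemma}

\begin{lemma}[{\cite[Corollaries~5.6 and~5.4]{DPVR12}}]\label{lem:trev}
For all constants $\alpha\in(0,1)$ and $c>0$, all large $n$ and $k\ge n^\alpha$, there are explicit strong quantum-proof seeded extractors for $n$-bit sources of conditional min-entropy $k$, with error $n^{-c}$, and with either
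\begin{enumerate}
\item seed length $O(\log n)$ and output length at least $n^{\alpha/2}$, or
\item seed length $O(\log^3n)$ and output length $k-O(\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Take $\kappa,d,t$ from Lemma~\ref{lem:nm} and let $d'=d-\log t$. We construct a sequence of tables with $d'$-bit rows. The $i$'th table is a function of $X_1,\dots,X_i$, and one of its rows is $\eta_i$-close to uniform given $C$. The position of this good row depends on the state but not on the values of the sources.

The first table lists the outputs of the first extractor of Lemma~\ref{lem:trev} on $X_1$, for all seeds, truncated to $d'$ bits. We use error $n^{-c-1}$. Since the extractor is strong, some seed gives a good row with $\eta_1=n^{-c-1}$. The number of rows is polynomial in $n$, so we can pad the table to $t^h$ rows for a constant $h$.

To pass from table $i$ to table $i+1$, divide the rows into groups of $t$. Replace each group $(R_1,\dots,R_t)$ by the first $d'$ bits of
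\[
\bigoplus_{a=1}^t\nm\big(X_{i+1},(R_a,a)\big)\;,
\]
where $a$ is written with $\log t$ bits. Let $S=R_{a^*}$ be the good row, and let $S'$ consist of the other rows in its group. These are functions of $X_1,\dots,X_i$, so $I(SS':X_{i+1}|C)\le\delta$. By Lemma~\ref{lem:seed}(2), the state is $(\eta_i+3\sqrt\delta)$-close to a state $\sigma$ in which $S$ is chosen uniformly and independently of $X_{i+1}C$, and $S'$ is then produced from $C$ by a channel depending on $S$.

In $\sigma$ the $t$ seeds $(R_a,a)$ are distinct. The seed $(S,a^*)$ is a uniform seed conditioned on its suffix, an event of probability $1/t$. Apply Lemma~\ref{lem:nm}, with arbitrary tampering for the other suffixes. It shows that in $\sigma$ the term $\nm(X_{i+1},(S,a^*))$ is $t2^{-n^\kappa}$-close to uniform given $C$ and the other $t-1$ terms. The new row of this group is therefore that close to uniform given $C$. Returning from $\sigma$ to $\rho$, both in the joint state and in the marginal on $C$, we may take
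\[
\eta_{i+1}=2\eta_i+6\sqrt\delta+t2^{-n^\kappa}\;.
\]

Table $h+1$ has a single row $S$, and $\eta_{h+1}=O(\sqrt\delta+n^{-c-1})$. Let $l=h+2$. By Lemma~\ref{lem:seed}(1), $\rho_{SX_lC}$ is $(\eta_{h+1}+2\sqrt\delta)$-close to $\rho_{U_{d'}}\otimes\rho_{X_lC}$. The output is the second extractor of Lemma~\ref{lem:trev}, with error $n^{-c-1}$, applied to $X_l$ with a prefix of $S$ as the seed. Its distance from uniform given $C$ is $O(\sqrt\delta+n^{-c-1})$, which proves the theorem for large $n$.
\end{proof}

\section{Conclusions and open questions}\label{sec:open}

Security of two-source extractors against quantum side information does not depend on the exact structure of Markov chains. A bound on the conditional mutual information can be traded for min-entropy, at a rate that is independent of the adversary's dimension, and for suitable extractors it costs only the optimal additional error $O(\sqrt\delta)$. Several questions remain.
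\begin{enumerate}
\item Is the factor $n$ in the entropy loss~\eqref{eq:Delta} necessary? It is absent for classical side information, and we have no example that requires it. Removing it would let Corollary~\ref{cor:cz} tolerate a constant $\delta$ at poly-logarithmic entropy.
\item In Theorem~\ref{thm:main} the factor $2^m$ multiplies $\gamma$ as well as $\eps$. Can the contribution of $\delta$ be made independent of $m$, as it is in Theorems~\ref{thm:structure}, \ref{thm:deor} and~\ref{thm:multi}?
\item Does Theorem~\ref{thm:main} extend to every extractor for three or more sources? Our proof samples one source repeatedly and takes a union bound over the other, and it does not generalise directly.
\item Can a bound on $I(X:Y|C)$ be certified from observed statistics? This would allow the Markov assumption in randomness amplification protocols to be replaced by a test.
\end{enumerate}

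\begin{thebibliography}{99}

\bibitem{ABJO21} D.~Aggarwal, N.~G. Boddu, R.~Jain and M.~Obremski. Quantum measurement adversary. arXiv:2106.02766, 2021.

\bibitem{AFPS16} R.~Arnon-Friedman, C.~Portmann and V.~B. Scholz. Quantum-proof multi-source randomness extractors in the Markov model. In \emph{TQC}, 2016. arXiv:1510.06743.

\bibitem{BGM22} M.~Ball, O.~Goldreich and T.~Malkin. Randomness extraction from somewhat dependent sources. In \emph{ITCS}, 2022.

\bibitem{BSW15} M.~Berta, K.~P. Seshadreesan and M.~M. Wilde. R\'enyi generalizations of the conditional quantum mutual information. \emph{J. Math. Phys.} 56, 2015.

\bibitem{BR65} G.~R. Blakley and P.~Roy. A H\"older type inequality for symmetric matrices with nonnegative entries. \emph{Proc. Amer. Math. Soc.} 16, 1965.

\bibitem{BJK21} N.~G. Boddu, R.~Jain and U.~Kapshikar. Quantum secure non-malleable extractors. arXiv:2109.03097, version of May 2023.

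\bibitem{CZ19} E.~Chattopadhyay and D.~Zuckerman. Explicit two-source extractors and resilient functions. \emph{Ann. of Math.} 189, 2019.

\bibitem{CW26} K.~Cheng and R.~Wu. Matrix samplers and quantum-proof extractors: their correspondence and almost-optimal constructions. arXiv:2610.37122, 2026.

\bibitem{CSW12} M.~Christandl, N.~Schuch and A.~Winter. Entanglement of the antisymmetric state. \emph{Commun. Math. Phys.} 311, 2012.

\bibitem{CLW14} K.-M. Chung, X.~Li and X.~Wu. Multi-source randomness extractors against quantum side information, and their applications. arXiv:1411.2315, 2014.

\bibitem{Cohen15} G.~Cohen. Local correlation breakers and applications to three-source extractors and mergers. In \emph{FOCS}, 2015.

\bibitem{DPVR12} A.~De, C.~Portmann, T.~Vidick and R.~Renner. Trevisan's extractor in the presence of quantum side information. \emph{SIAM J. Comput.} 41, 2012.

\bibitem{DEOR04} Y.~Dodis, A.~Elbaz, R.~Oliveira and R.~Raz. Improved randomness extraction from two independent sources. In \emph{RANDOM}, 2004.

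\bibitem{FR15} O.~Fawzi and R.~Renner. Quantum conditional mutual information and approximate Markov chains. \emph{Commun. Math. Phys.} 340, 2015.

\bibitem{HJPW04} P.~Hayden, R.~Jozsa, D.~Petz and A.~Winter. Structure of states which satisfy strong subadditivity of quantum entropy with equality. \emph{Commun. Math. Phys.} 246, 2004.

\bibitem{ILW08} B.~Ibinson, N.~Linden and A.~Winter. Robustness of quantum Markov chains. \emph{Commun. Math. Phys.} 277, 2008.

\bibitem{JRSWW18} M.~Junge, R.~Renner, D.~Sutter, M.~M. Wilde and A.~Winter. Universal recovery maps and approximate sufficiency of quantum relative entropy. \emph{Ann. Henri Poincar\'e} 19, 2018.

\bibitem{KK12} R.~Kasher and J.~Kempe. Two-source extractors secure against quantum adversaries. \emph{Theory of Computing} 8, 2012.

\bibitem{KAF20} M.~Kessler and R.~Arnon-Friedman. Device-independent randomness amplification and privatization. \emph{IEEE J. Sel. Areas Inf. Theory} 1, 2020.

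\bibitem{KRS09} R.~K\"onig, R.~Renner and C.~Schaffner. The operational meaning of min- and max-entropy. \emph{IEEE Trans. Inf. Theory} 55, 2009.

\bibitem{KT08} R.~K\"onig and B.~M. Terhal. The bounded-storage model in the presence of a quantum adversary. \emph{IEEE Trans. Inf. Theory} 54, 2008.

\bibitem{LW18} K.~Li and A.~Winter. Squashed entanglement, $k$-extendibility, quantum Markov chains, and recovery maps. \emph{Found. Phys.} 48, 2018.

\bibitem{Li26} X.~Li. Asymptotically optimal two source extractors for arbitrary constant entropy rate. arXiv:2611.32086, 2026.

\bibitem{Lieb73} E.~H. Lieb. Convex trace functions and the Wigner--Yanase--Dyson conjecture. \emph{Adv. Math.} 11, 1973.

\bibitem{MSF25} J.~Miller, M.~Sandfuchs and C.~Ferradini. Improved two-source extractors against quantum side information. arXiv:2503.05528, 2025.

\bibitem{Rao09} A.~Rao. Extractors for a constant number of polynomially small min-entropy independent sources. \emph{SIAM J. Comput.} 39, 2009.

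\bibitem{SFR25} M.~Sandfuchs, C.~Ferradini and R.~Renner. Randomness from causally independent processes. arXiv:2510.05203, 2025.

\bibitem{SR18} D.~Sutter and R.~Renner. Necessary criterion for approximate recoverability. \emph{Ann. Henri Poincar\'e} 19, 2018.

\bibitem{Wilde15} M.~M. Wilde. Recoverability in quantum information theory. \emph{Proc. R. Soc. A} 471, 2015.

\end{thebibliography}

\end{document}
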